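\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{mathrsfs}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\FF{\mathfrak{F}}
\def\LL{\mathsf{L}}
\def\II{{\rm I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Efficient Adaptive Kalman Filters for Hidden AR Processes:
Vector Systems and the Unit Root}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian autoregression with unknown coefficients is observed in white
noise, and the conditional expectation of its state has to be estimated
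on-line. Kutoyants found the local asymptotic minimax risk of this problem for
a stable scalar system with one unknown coefficient. We find this risk, and
recurrent filters attaining it, in two wider situations. For stable systems of
any dimension with a regular vector parameter we obtain the exact bound for
every power loss and the limit law of the error, which is not Gaussian. For
the scalar system with unknown AR coefficient $a$ and unknown noise variances
we treat the closed range $|a|\le 1$. The normalized risk equals $2$ for
$|a|<1$, including the non-identifiable case $a=0$. At $|a|=1$ it equals
$1+\kappa$, where $\kappa$ is the minimax risk in an estimation problem for
the Ornstein--Uhlenbeck process. We prove that $\kappa>1$, so the risk jumps
at the unit root, and that least squares is not efficient there.
\end{abstract}

\section{Introduction}

Let a hidden autoregressive (AR) process $Y_t\in\RR^n$ be observed through
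$X_t\in\RR^k$, where
\begin{align}
\label{sysX}
X_t&=f\,Y_{t-1}+\sigma\,w_t,\\
\label{sysY}
Y_t&=a\,Y_{t-1}+b\,v_t,\qquad t=1,2,\ldots
\end{align}
The noises $w_t,v_t$ are independent standard Gaussian vectors, independent of
the centered Gaussian pair $(X_0,Y_0)$. The matrices $f,\sigma,a,b$ depend on
an unknown parameter $\vartheta\in\Theta$, and the law of $(X_0,Y_0)$ does not.
Let $\FF_t$ be generated by $X_0,\ldots,X_t$. The Kalman filter computes
$m(\vartheta,t)=\Ex_\vartheta(Y_t|\FF_t)$ and the error covariance $\gamma_t$
by
\begin{align}
\label{KF}
m(\vartheta,t)&=A_t\,m(\vartheta,t-1)+K_tX_t,\qquad
\gamma_t=a\gamma_{t-1}a^\top+bb^\top-K_tP_tK_t^\top,\\
P_t&=\sigma\sigma^\top+f\gamma_{t-1}f^\top,\qquad
K_t=a\gamma_{t-1}f^\top P_t^{-1},\qquad A_t=a-K_tf.\nonumber
\end{align}
The limits of $\gamma_t,P_t,K_t,A_t$ are denoted by $\gamma,P,K,A$. An
\emph{adaptive filter} is a sequence of $\FF_t$-measurable estimators
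$\bar m_t$ of $m(\vartheta,t)$. Since
$\Ex_\vartheta|\bar m_t-Y_t|^2=\tr\gamma_t+\Ex_\vartheta|\bar m_t-m(\vartheta,t)|^2$,
its quadratic risk is the price of not knowing $\vartheta$.

Kutoyants \cite[Theorems 3--5]{Kut23} determined this price when the system is
scalar, $a^2<1$, and $\vartheta=b$ is the only unknown. After simplification
of the constant, his bound for an arbitrary adaptive filter reads
\begin{equation}
\label{Kbound}
\lim_{\nu\to0}\liminf_{t\to\infty}\sup_{|\vartheta-\vartheta_0|\le\nu}
t\,\Ex_\vartheta|\bar m_t-m(\vartheta,t)|^2\ \ge\
\frac{2A^2P}{f^2(1+A^2)}\bigg|_{\vartheta=\vartheta_0}.
\end{equation}
He attained it by substituting a One-step MLE-process into the filter. Adaptive
filters for other parameters appear there in a remark, and the extension to
matrix systems is left as a conjecture.

We solve the problem under each of the following two conditions.

\textbf{Condition $\mathscr A$} (stable system). \emph{The set
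$\Theta\subset\RR^d$ is compact and convex with nonempty interior, and
$f,\sigma,a,b$ are of class $C^3$ near $\Theta$. On $\Theta$ we have
$\sigma\sigma^\top>0$, and the spectral radius of $a$ is less than $1$. The map
from $\vartheta\in\Theta$ to the covariance function
$(\Gamma_j(\vartheta))_{j\ge0}$ of the stationary version of $X$ is one-to-one,
and none of its derivatives in a nonzero direction is the zero sequence.}

\textbf{Condition $\mathscr B$} (closed range). \emph{The system is scalar,
$f=1$, and}
\[
\vartheta=(a,b^2,\sigma^2)\in\Theta=[-1,1]\times[\alpha_b,\beta_b]\times
[\alpha_\sigma,\beta_\sigma],\qquad 0<\alpha_b<\beta_b,\quad
0<\alpha_\sigma<\beta_\sigma .
\]
Any other known $f\neq0$ is reduced to $f=1$ by passing to $fY_t$.

Under $\mathscr A$ we obtain the exact bound for all losses $|\cdot|^p$, $p>0$
(Theorem \ref{TA}); \eqref{Kbound} is a special case. Condition $\mathscr B$
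admits two singularities. At $a=0$ only $b^2+\sigma^2$ is identifiable, and at
$a=\pm1$ the system is neither ergodic nor locally asymptotically normal
(LAN). Our main result (Theorem \ref{TB}) is that the exact bound under
$\mathscr B$ is
\[
2\,P(\vartheta_0)\quad\text{if }|a_0|<1,\qquad\qquad
(1+\kappa)\,P(\vartheta_0)\quad\text{if }|a_0|=1,
\]
and that one recurrent filter attains it at all points of $\Theta$. Here
\begin{equation}
\label{kappa}
\kappa=\inf_\delta\,\sup_{c\ge0}\,\Ex_c\bigl(\delta-c\,U(1)\bigr)^2,
\end{equation}
where $\delta$ runs over all measurable functions of the Ornstein--Uhlenbeck
trajectory
\begin{equation}
\label{OU}
{\rm d}U(r)=-c\,U(r)\,{\rm d}r+{\rm d}W(r),\qquad U(0)=0,\qquad 0\le r\le1 .
\end{equation}
We prove that $1<\kappa<\infty$, so the bound is discontinuous at the unit
root. We do not compute the numerical value of $\kappa$. The filter efficient
at $|a|=1$ contains a correction term whose existence is proved but which is
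not given in closed form.

Let us describe the closest other work. Analogues of \eqref{Kbound} in
continuous time are given in \cite{Kut23a}, \cite{Kut25}, and efficient
parameter estimation in a coupled system is studied in \cite{GG26}. For
state-space models, delta-method approximations of the error of a plug-in
filter go back to \cite{AK86}, \cite{Ham86}, and efficient prediction in LAN
families is discussed in \cite{Onz13}. The term of order $1/t$ in the risk of
the least squares predictor is known for identifiable stationary ARMA
processes \cite{CI11} and for the observed random walk \cite{Ing01}. These
results concern a given predictor at a fixed parameter value. The limit
\eqref{OU} for nearly unstable autoregressions is classical \cite{CW87},
\cite{Ph87}. In that limit Hansen evaluated the risks of several forecasts
\cite{Han10}. He also raised the minimax question for the AR coefficient and
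showed numerically that shrinkage improves on least squares \cite{Han14}. We
know of no earlier exact minimax theorem for filtering or prediction at a unit
root.

We follow the scheme of \cite{Kut23}, with a different second step and a new
third step.
{\it
\begin{enumerate}
\item Compute a method of moments estimator from the first $\tau=o(t)$
observations.
\item Linearize the Kalman filter at this value and fit the coefficients of
the linearization recursively.
\item Near a unit root, add a correction depending on two running statistics.
\item Find the limit of the normalized error.
\item Compare it with a minimax lower bound.
\end{enumerate}
}

Section 2 fixes notation and treats the Riccati equation. Preliminary
estimators are built in Section 3, the limits of the likelihood ratios are
found in Section 4, and the One-step MLE-process is studied in Section 5.
Section 6 gives the filters and their risks. Problem \eqref{kappa} is analyzed
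in Section 7, and efficiency is proved in Section 8.

\section{Auxiliary results}

The constants $C>0$ and $\rho\in(0,1)$ may change from line to line and do not
depend on $\vartheta\in\Theta$ or on time. We write $\xi=O_*(\epsilon)$ if for
every $p\geq 1$ and all large $t$ we have
$(\Ex_\vartheta|\xi|^p)^{1/p}\le C_p\epsilon$, uniformly in $\vartheta$ and in
the time indices considered. The symbol $o_*(\epsilon)$ has the corresponding
meaning as $t\to\infty$. Limits along a sequence $\vartheta=\vartheta_t$ may
be taken along any subsequence of $t$.

Under $\Pb_\vartheta$ the innovations
$\zeta_s=P_s^{-1/2}[X_s-fm(\vartheta,s-1)]$ are standard Gaussian, and
$\zeta_s$ is independent of $\FF_{s-1}$. By Burkholder's inequality, a sum of
martingale differences of orders $O_*(\epsilon_s)$ is
$O_*((\sum\epsilon_s^2)^{1/2})$; we use this without further mention. If
$\xi_s$ is a centered Gaussian vector sequence with
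$\|\Cov(\xi_s,\xi_{s'})\|\le q_{|s-s'|}$, then
\begin{equation}
\label{G}
\sum_{s\le t}\bigl(\xi_s\xi_s^\top-\Ex\,\xi_s\xi_s^\top\bigr)
=O_*\Bigl(\bigl(t\textstyle\sum_jq_j^2\bigr)^{1/2}\Bigr).
\end{equation}
Indeed, Isserlis' formula gives this in $L^2$, and all $L^p$ norms of Gaussian
polynomials of degree two are equivalent.

\begin{lemma}
\label{Lric}
Under $\mathscr A$ or $\mathscr B$ the functions $\gamma,P,K,A$ are of class
$C^3$ near $\Theta$. The differences $P_s-P$, $K_s-K$, $A_s-A$ and their first
derivatives in $\vartheta$ are bounded by $C\rho^s$. Moreover,
$\|A^j\|+\|A_sA_{s-1}\cdots A_{s-j+1}\|\le C\rho^j$.
\end{lemma}

\begin{proof}
Near $\Theta$ the pair $(a,f)$ is detectable and $(a,b)$ is stabilizable. Hence
$\gamma_s$ converges from any nonnegative initial value to a fixed point
$\gamma$ of the Riccati map $\mathcal R_\vartheta$ in \eqref{KF}, and $A$ has
spectral radius less than $1$ \cite[Section 4.4]{AM79}. The derivative of
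$\mathcal R_\vartheta$ at $\gamma$ is $H\mapsto AHA^\top$.

Fix $\vartheta_0$ and choose a basis in which $\|A(\vartheta_0)\|<1$. There are
a ball around $\gamma(\vartheta_0)$ and a neighborhood of $\vartheta_0$ such
that $\mathcal R_\vartheta$ is a contraction of the ball into itself, and
$\|A_s\|\le\rho$ whenever $\gamma_{s-1}$ is in the ball. By continuity, after
shrinking the neighborhood, all the sequences $\gamma_s(\vartheta)$ lie in the
ball from a common time on. This gives the bounds on the differences and on
the products. The implicit function theorem gives the smoothness of $\gamma$.
Finally,
$\dot\gamma_s=A_s\dot\gamma_{s-1}A_s^\top+(\partial_\vartheta\mathcal R_\vartheta)(\gamma_{s-1})$
is a contracting linear recursion whose coefficients converge exponentially
fast, so $\dot\gamma_s\to\dot\gamma$ exponentially fast. Finitely many such
neighborhoods cover $\Theta$.
\end{proof}

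Our filters do not need a time horizon. At time $t\geq24$ they use the learning
interval $[0,\tau]$, where
\[
\tau=j!\qquad\text{for}\qquad (j+1)!\le t<(j+2)! .
\]
Thus $\tau/t\to0$ and $\tau=t^{1-o(1)}$. For $t<24$ all filters are set to
zero.

\section{Method of moments estimators}

For each condition we specify a statistic $S_\tau$ and a function $\Phi$. The
method of moments estimator $\bar\vartheta$ is a measurable minimizer of
$|S_\tau-\Phi(\cdot)|$ on $\Theta$. Then
\begin{equation}
\label{mme}
|\Phi(\bar\vartheta)-\Phi(\vartheta)|\le2\,|S_\tau-\Phi(\vartheta)| .
\end{equation}

\subsection{Stable system}

Put $\Phi=(\Gamma_0,\ldots,\Gamma_{2n})$ and
$S_\tau=\bigl(\tau^{-1}\sum_{s=j}^\tau X_sX_{s-j}^\top\bigr)_{0\le j\le2n}$.

\begin{lemma}
\label{LmmeA}
Under $\mathscr A$ we have $\bar\vartheta-\vartheta=O_*(\tau^{-1/2})$.
\end{lemma}

\begin{proof}
By \eqref{G} and the stability of $a$, $S_\tau-\Phi(\vartheta)=O_*(\tau^{-1/2})$.
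For $j\ge1$ we have $\Gamma_j=fa^j\Sigma_Yf^\top$, where $\Sigma_Y$ is the
stationary covariance of $Y$. The difference of two such sequences, and a
directional derivative of one, both have the form $F\mathbf a^{j-1}F'$ with a
$2n\times2n$ matrix $\mathbf a$. By the Cayley--Hamilton theorem such a sequence
vanishes if its first $2n$ terms do. So $\Phi$ is one-to-one on the compact
$\Theta$ and has an injective derivative. Consequently
$|\vartheta'-\vartheta|\le C|\Phi(\vartheta')-\Phi(\vartheta)|$, and \eqref{mme}
applies.
\end{proof}

\subsection{Closed range}

The differences $\tilde X_s=X_s-X_{s-2}$ remove both unit roots. Put
$\hat\Gamma_j=\tau^{-1}\sum_{s=5}^\tau\tilde X_s\tilde X_{s-j}$ and
\[
S_\tau=\bigl(\tfrac12\hat\Gamma_0,\ \hat\Gamma_1,\
\hat\Gamma_2+\tfrac12\hat\Gamma_0\bigr),\qquad
\Phi(\vartheta)=(b^2+\sigma^2,\ ab^2,\ a^2b^2).
\]
Write $\bar\vartheta=(\bar a,\bar b^2,\bar\sigma^2)$, $B=A(\bar\vartheta)$ and
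$\bar P=P(\bar\vartheta)$. This estimator cannot be consistent at $a=0$, but
the following bounds will suffice.

\begin{lemma}
\label{LmmeB}
Under $\mathscr B$,
\[
a(\bar\vartheta-\vartheta)=O_*(\tau^{-1/4}),\qquad B-A=O_*(\tau^{-1/4}),\qquad
a(B-A)^2=O_*(\tau^{-3/4}).
\]
\end{lemma}

\begin{proof}
For $|a|<1$ we have
$\Ex Y_sY_{s'}=b^2(a^{|s-s'|}-a^{s+s'})/(1-a^2)+a^{s+s'}\Ex Y_0^2$. Hence for
$s,s'\ge3$
\[
\Ex\tilde X_s\tilde X_{s'}=\tilde\Gamma_{|s-s'|}
+(1-a^2)\bigl[(1-a^2)\Ex Y_0^2-b^2\bigr]a^{s+s'-6},
\]
where $\tilde\Gamma_0=2(b^2+\sigma^2)$, $\tilde\Gamma_1=ab^2$ and
$\tilde\Gamma_j=-(1-a^2)b^2a^{j-2}-\sigma^2\mathbf 1_{\{j=2\}}$ for $j\ge2$. By
continuity this also holds for $|a|=1$. As $(1-a^2)\sum_j|a|^j\le2$, the bias
of $S_\tau$ is $O(1/\tau)$, and \eqref{G} applies with a bounded sum
$\sum q_j^2$. So the bounded variable
$\epsilon=|\Phi(\bar\vartheta)-\Phi(\vartheta)|$ is $O_*(\tau^{-1/2})$.

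The identity
$ab^2(a-\bar a)=(a^2b^2-\bar a^2\bar b^2)+\bar a(\bar a\bar b^2-ab^2)$ gives
$|a||a-\bar a|\le C\epsilon$. Symmetrically $|\bar a||a-\bar a|\le C\epsilon$,
and so $|a-\bar a|^2\le C\epsilon$. The identity
$a(b^2-\bar b^2)=(ab^2-\bar a\bar b^2)+\bar b^2(\bar a-a)$ and the first
coordinate of $\Phi$ give
$|a||\bar\vartheta-\vartheta|\le C(\epsilon+|a-\bar a|)$. Since $A=a\sigma^2/P$
and $\sigma^2/P$ is Lipschitz, also $|B-A|\le C(\epsilon+|a-\bar a|)$. Thus
$|a||\bar\vartheta-\vartheta|+|B-A|\le C\epsilon^{1/2}$ and
$|a||B-A|\le C\epsilon$, which proves the three bounds.
\end{proof}

\section{Fisher information and likelihood ratios}

\subsection{Stable system}

Let $\vartheta$ be the true value. Extend $\zeta_s$ to $s\le0$ by independent
standard Gaussian vectors, and put $\varepsilon_s=P^{1/2}\zeta_s$ and
$X_s^\circ=\varepsilon_s+\sum_{j\ge1}fa^{j-1}K\varepsilon_{s-j}$. For
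$\theta\in\Theta$ define
\begin{align}
m_s^\circ(\theta)&=\sum_{j\ge0}A(\theta)^jK(\theta)X^\circ_{s-j},\qquad
M_s^\circ(\theta)=f(\theta)m_s^\circ(\theta),\nonumber\\
\label{ll}
l_s^\circ(\theta)&=-\tfrac12\ln\det P(\theta)
-\tfrac12\bigl|P(\theta)^{-1/2}[X_s^\circ-M_{s-1}^\circ(\theta)]\bigr|^2 .
\end{align}
Dots denote derivatives in $\theta$, and an omitted argument means
$\theta=\vartheta$. The derivatives of $A(\theta)^jK(\theta)$ up to order three
are bounded by $C\rho^j$. So the suprema over $\theta$ of $m_s^\circ,l_s^\circ$
and of their derivatives up to order three are $O_*(1)$.

The sum $\sum_{j\ge0}a^jK\varepsilon_{s-j}$ is the stationary solution of
$m_s=Am_{s-1}+KX_s^\circ$, so it equals $m_s^\circ$, and
$X_s^\circ-M^\circ_{s-1}=\varepsilon_s$. Since
$m(\vartheta,s)=a\,m(\vartheta,s-1)+K_sP_s^{1/2}\zeta_s$, Lemma \ref{Lric}
gives
\begin{equation}
\label{stat}
m(\vartheta,s)=m_s^\circ+O_*(\rho^s),\qquad X_s=X_s^\circ+O_*(\rho^s).
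\end{equation}
The scores
\[
\partial_il_s^\circ=(\partial_iM^\circ_{s-1})^\top P^{-1}\varepsilon_s
+\tfrac12\bigl[\varepsilon_s^\top P^{-1}(\partial_iP)P^{-1}\varepsilon_s
-\tr (P^{-1}\partial_iP)\bigr]
\]
are martingale differences. Their covariance is the Fisher information
\begin{equation}
\label{FI}
\II_{ij}(\vartheta)=\Ex_\vartheta(\partial_iM_0^\circ)^\top P^{-1}\partial_jM_0^\circ
+\tfrac12\tr(P^{-1}\partial_iP\,P^{-1}\partial_jP)
=-\Ex_\vartheta\,\partial_i\partial_jl_s^\circ .
\end{equation}
This matrix is a Lipschitz function of $\vartheta$, and it is positive definite.
Indeed, let $u^\top\II u=0$. Then $\partial_uP=0$ and $\partial_uM_0^\circ=0$.
As $P>0$, all coefficients $\partial_u(fA^jK)$ vanish. The spectral density of
$X^\circ$ is proportional to $\Pi^{-1}P(\Pi^{-1})^*$, where
$\Pi(z)={\rm Id}-\sum_{j\ge0}fA^jKz^{j+1}$. Hence $\partial_u\Gamma_j=0$ for all
$j$, and $u=0$.

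Let $D$ be a Gaussian $n\times d$ matrix distributed as $\dot m_0^\circ$, and
let $\Delta\sim\mathcal N(0,\II)$ be independent of $D$. Their laws depend
continuously on the parameter. Put $\Delta_t=t^{-1/2}\sum_{s=1}^t\dot l_s^\circ$.

\begin{lemma}
\label{LcltA}
Under $\mathscr A$, if $\vartheta=\vartheta_t\to\vartheta_0$, then
$(\dot m_t^\circ,\Delta_t)\Longrightarrow(D,\Delta)$, with the limit law taken
at $\vartheta_0$.
\end{lemma}

\begin{proof}
By \eqref{G} the averaged conditional covariances of the scores tend to
$\II(\vartheta_0)$, and the scores are $O_*(1)$. The martingale central limit
theorem gives $\Delta_t\Longrightarrow\Delta$. Delete the last $[\sqrt t]$
terms of $\Delta_t$, and keep in the linear process $\dot m_t^\circ$ only the
last $[\sqrt t]$ innovations. This changes both by $o_*(1)$ and makes them
independent.
\end{proof}

\subsection{Closed range}

Let $\LL$ be the lag operator. Define sequences vanishing for $s\le0$ by
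\[
x_s=ax_{s-1}+\zeta_s,\qquad y_s=Ay_{s-1}+\zeta_s,\qquad z_s=az_{s-1}+y_s .
\]
Then $x_s=(1-A\LL)z_s$ and $x_s-y_s=(a-A)z_{s-1}$. With $e_s=P_s^{1/2}\zeta_s$,
equation \eqref{KF} reads $m(\vartheta,s)=aX_s-A_se_s$, whence
$X_s-aX_{s-1}=e_s-A_{s-1}e_{s-1}$ for $s\ge2$. By Lemma \ref{Lric},
\begin{align}
\label{arma1}
X_s-aX_{s-1}&=\sqrt P\,(1-A\LL)^2y_s+O_*(\rho^s),\\
\label{arma2}
X_s&=\sqrt P\,(1-A\LL)^2z_s+O_*(|a|^{s/2}+\rho^s),
\end{align}
where the second relation is obtained by solving the first. Put
\[
\ell=\min\Bigl(t,\frac1{1-|a|}\Bigr),\qquad
\psi_s=\Bigl(\frac{z_{s-1}}{\sqrt\ell},\ y_s\Bigr)^{\!\top},\qquad
\chi_s=\Bigl(\frac{x_s}{\sqrt t},\ \sqrt{1-A^2}\,y_s\Bigr)^{\!\top},
\]
\[
G_t[\psi]=\frac1t\sum_{s=1}^{t-1}\psi_s\psi_s^\top,\qquad
\Lambda_t[\psi]=\frac1{\sqrt t}\sum_{s=1}^{t-1}\psi_s\zeta_{s+1},
\]
and define $G_t[\chi],\Lambda_t[\chi]$ in the same way. We have
$\psi_s=\sum_{j<s}h_j\zeta_{s-j}$ with
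$h_j=(\ell^{-1/2}\sum_{i<j}a^iA^{j-1-i},A^j)^\top$. For $j\le t$ this gives
$|h_j|\le C(\ell^{-1/2}e^{-j/\ell}+\rho^j)$, and so
\begin{equation}
\label{tail}
\sum_{j=i}^t|h_j|^2\le Ce^{-i/(C\ell)} .
\end{equation}
In particular $\psi_s=O_*(1)$ and $X_s=O_*(\sqrt\ell)$ for $s\le t$. For the
process \eqref{OU} write
\[
U=U(1),\qquad J=\int_0^1U(r)^2{\rm d}r,\qquad
\Xi=\int_0^1U(r)\,{\rm d}W(r)=\frac{U^2-1}2+cJ .
\]

\begin{lemma}
\label{LcltB}
Under $\mathscr B$, let $\vartheta=\vartheta_t\to\vartheta_0$ and
$t(1-|a|)\to c\in[0,\infty]$.

{\rm(i)} If $c=\infty$ and $\Ex_\vartheta\psi_t\psi_t^\top\to\Sigma$, then
$(\psi_t,G_t[\psi],\Lambda_t[\psi])\Longrightarrow
(\Sigma^{1/2}\xi,\Sigma,\Sigma^{1/2}\eta)$, where $\xi,\eta$ are independent
standard Gaussian vectors in $\RR^2$.

{\rm(ii)} If $c<\infty$ and $a_0=1$, then
$(\chi_t,G_t[\chi],\Lambda_t[\chi])\Longrightarrow
\bigl((U,\xi)^\top,{\rm diag}(J,1),(\Xi,\eta)^\top\bigr)$, where
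$\xi,\eta\sim\mathcal N(0,1)$ and $W,\xi,\eta$ are independent.
\end{lemma}

\begin{proof}
(i) Here $\ell=o(t)$. By \eqref{tail} and \eqref{G},
$G_t[\psi]=\Ex_\vartheta\psi_t\psi_t^\top+O_*(\sqrt{\ell/t})$. The martingale
central limit theorem gives the limit of $\Lambda_t[\psi]$. Independence follows
from \eqref{tail} as in Lemma \ref{LcltA}, with $[\sqrt{t\ell}]$ in place of
$[\sqrt t]$.

(ii) We have $t^{-1}\sum_{s\le rt}y_s\to0$ and
$t^{-1}(1-A^2)\sum_{s\le rt}y_s^2\to r$ in probability. By the martingale
invariance principle,
$t^{-1/2}\sum_{s\le rt}(\zeta_s,\sqrt{1-A^2}\,y_{s-1}\zeta_s)$ converges to a
pair of independent Wiener processes $(W,W')$. Put $\eta=W'(1)$. Summation by
parts gives, jointly with this convergence,
$x_{[rt]}/\sqrt t\Longrightarrow U(r)$ as processes. Squaring the recursion for
$x_s$, we get
\[
\frac{2a}t\sum_{s<t}x_s\zeta_{s+1}
=\frac{x_t^2}t+\frac{1-a^2}t\sum_{s<t}x_s^2-\frac1t\sum_{s\le t}\zeta_s^2
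\Longrightarrow U^2+2cJ-1=2\Xi .
\]
Summing $x_sy_s=aAx_{s-1}y_{s-1}+(ax_{s-1}+Ay_{s-1})\zeta_s+\zeta_s^2$ gives
$(1-aA)\sum_{s<t}x_sy_s=O_*(t)$. So the off-diagonal entry of $G_t[\chi]$ tends
to zero. Finally, up to $o_*(1)$, $y_t$ depends only on the last $[\sqrt t]$
innovations, and all the other entries depend only on the earlier ones.
\end{proof}

\subsection{Likelihood ratios}

Under $\mathscr A$, take an interior point $\vartheta_0$ and put
$\vartheta_t(u)=\vartheta_0+u/\sqrt t$, $u\in\RR^d$.

Under $\mathscr B$, take $a_0=1$ and $(b_0^2,\sigma_0^2)$ in the interior of its
rectangle. For $a\ne0$ the Riccati equation gives
\begin{equation}
\label{chart}
\sigma^2=AP/a,\qquad b^2=P(1+A^2)-\sigma^2(1+a^2),
\end{equation}
so $(a,A,P)$ are smooth local coordinates. For $u=(c,h)\in[0,\infty)\times\RR$
and large $t$, define $\vartheta_t(u)\in\Theta$ by
\[
a=1-\frac ct,\qquad
A=A(\vartheta_0)+h\sqrt{\frac{1-A(\vartheta_0)^2}t},\qquad P=P(\vartheta_0).
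\]
In both cases let $Z_t(u)$ be the density of $\Pb_{\vartheta_t(u)}$ with respect
to $\Pb_{\vartheta_0}$ on $\FF_t$, and let
$\mu_t(u)=\sqrt t\,[m(\vartheta_t(u),t)-m(\vartheta_0,t)]$.

\begin{proposition}
\label{PLR}
Under $\Pb_{\vartheta_0}$ the finite-dimensional distributions of
$(Z_t,\mu_t)$ converge to those of $(Z,\mu)$, where
\begin{align*}
\mathscr A:&\quad Z(u)=\exp\bigl(u^\top\Delta-\tfrac12u^\top\II u\bigr),
&\mu(u)&=Du,\\
\mathscr B:&\quad Z(u)=\exp\bigl(-c\,\Xi-\tfrac12c^2J\bigr)
\exp\bigl(-h\eta-\tfrac12h^2\bigr),&\mu(u)&=-\sqrt P\,(cU+h\xi).
\end{align*}
In the second line $U,J,\Xi$ are computed for $U(\cdot)=W(\cdot)$, and
$\xi,\eta$ are as in Lemma \ref{LcltB}{\rm(ii)}.
\end{proposition}

\begin{proof}
Fix $u$. Primes mark values at $\vartheta'=\vartheta_t(u)$, and unprimed values
are taken at $\vartheta_0$. Put $e_s=P_s^{1/2}\zeta_s$ and
\[
\delta_s=\sqrt t\,[m(\vartheta',s)-m(\vartheta_0,s)],\quad
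F_s=\sqrt t\,[f'm(\vartheta',s)-fm(\vartheta_0,s)],\quad
Q_s=\sqrt t\,(P_s'-P_s).
\]
The $Q_s$ are bounded, and we shall see that $F_s=O_*(1)$. Expand each Gaussian
conditional log-density to second order in $t^{-1/2}$. Each remainder is
$O_*(t^{-3/2})$, and replacing the second order terms by their conditional
expectations costs $O_*(t^{-1/2})$ in total. Thus
\begin{align}
\ln Z_t(u)={}&\frac1{\sqrt t}\sum_{s=1}^t\Bigl(F_{s-1}^\top P_s^{-1}e_s
+\tfrac12\bigl[e_s^\top P_s^{-1}Q_sP_s^{-1}e_s-\tr (P_s^{-1}Q_s)\bigr]\Bigr)
\nonumber\\
\label{expZ}
&-\frac1{2t}\sum_{s=1}^t\Bigl(F_{s-1}^\top P_s^{-1}F_{s-1}
+\tfrac12\tr[(P_s^{-1}Q_s)^2]\Bigr)+o_*(1).
\end{align}
By \eqref{KF}, $\delta_0=0$ and
\begin{equation}
\label{delta}
\delta_s=A_s'\delta_{s-1}+\sqrt t\,(A'_s-A_s)m(\vartheta_0,s-1)
+\sqrt t\,(K_s'-K_s)X_s .
\end{equation}
Write $\simeq$ for equality up to $O_*(t^{-1/2}+\rho^s)$.

Under $\mathscr A$, compare \eqref{delta} with
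$\dot m_s^\circ u=A\dot m^\circ_{s-1}u+(\partial_uA)m^\circ_{s-1}+(\partial_uK)X_s^\circ$.
Lemma \ref{Lric} and \eqref{stat} give $\delta_s\simeq\dot m_s^\circ u$,
$F_s\simeq\dot M_s^\circ u$ and $Q_s\simeq\partial_uP$. By \eqref{expZ} and
\eqref{G}, $\ln Z_t(u)=u^\top\Delta_t-\frac12u^\top\II u+o_*(1)$, and Lemma
\ref{LcltA} applies.

Under $\mathscr B$ we have $K_s=a-A_s$, so \eqref{delta} becomes
$\delta_s=A_s'\delta_{s-1}-ct^{-1/2}X_s-\sqrt t\,(A_s'-A_s)e_s$. By Lemma
\ref{Lric} and \eqref{arma2}, $Q_s=O(\rho^s)$ and
\[
\delta_s-A_s'\delta_{s-1}\simeq
-\sqrt P\Bigl(\frac c{\sqrt t}(1-A\LL)x_s+h\sqrt{1-A^2}\,\zeta_s\Bigr)
=-\sqrt P\,(1-A\LL)\,u^\top\chi_s .
\]
Hence $F_s=\delta_s\simeq-\sqrt P\,u^\top\chi_s$ and
$\ln Z_t(u)=-u^\top\Lambda_t[\chi]-\frac12u^\top G_t[\chi]u+o_*(1)$. It remains
to apply Lemma \ref{LcltB}(ii) to the constant sequence $\vartheta_0$.
\end{proof}

\section{One-step MLE-process}

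Assume $\mathscr A$. For $\theta\in\Theta$ let $m_\tau(\theta)=0$ and
$m_s(\theta)=A(\theta)m_{s-1}(\theta)+K(\theta)X_s$ for $s>\tau$. Define
$l_s(\theta)$ by \eqref{ll} with $X_s,m_{s-1}(\theta)$ in place of
$X_s^\circ,m^\circ_{s-1}(\theta)$. As in \cite{Kut23}, we use Le Cam's one-step
correction with a running upper limit:
\begin{equation}
\label{onestep}
\vartheta_t^\star=\bar\vartheta+\frac{\II(\bar\vartheta)^{-1}}{t-2\tau}
\sum_{s=2\tau+1}^t\dot l_s(\bar\vartheta).
\end{equation}

\begin{theorem}
\label{Tone}
Under $\mathscr A$ we have
$\sqrt t\,(\vartheta_t^\star-\vartheta)=\II(\vartheta)^{-1}\Delta_t+o_*(1)$.
\end{theorem}

\begin{proof}
By \eqref{stat}, for $s\ge2\tau$
\begin{equation}
\label{burn}
\sup_{\theta\in\Theta}\Bigl(|m_s-m_s^\circ|+|\dot m_s-\dot m_s^\circ|
+|\dot l_{s+1}-\dot l_{s+1}^\circ|\Bigr)(\theta)=O_*(\rho^\tau).
\end{equation}
The entries of $\ddot l_s^\circ$ are constants plus quadratic forms in
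$(\varepsilon_s,\dot M^\circ_{s-1},\ddot M^\circ_{s-1})$. By \eqref{G} and
\eqref{FI}, the average of $\ddot l_s^\circ$ over $2\tau<s\le t$ is
$-\II(\vartheta)+O_*(t^{-1/2})$. Taylor's formula and Lemma \ref{LmmeA} give
\[
\frac1{t-2\tau}\sum_{s=2\tau+1}^t\dot l_s(\bar\vartheta)
=\frac1{t-2\tau}\sum_{s=2\tau+1}^t\dot l_s^\circ(\vartheta)
-\II(\vartheta)(\bar\vartheta-\vartheta)+O_*(\tau^{-1}).
\]
Substitute this and $\II(\bar\vartheta)^{-1}=\II(\vartheta)^{-1}+O_*(\tau^{-1/2})$
into \eqref{onestep}. The claim follows because $\sqrt t/\tau\to0$ and
$\tau/t\to0$.
\end{proof}

\section{Adaptive filters}

\subsection{Stable system}

A product of different stable matrices need not be stable. To avoid such
products we keep $\bar\vartheta$ in the recursion and let $\vartheta_t^\star$
enter linearly:
\begin{equation}
\label{filtA}
m_t^\star=m_t(\bar\vartheta)+\dot m_t(\bar\vartheta)(\vartheta_t^\star-\bar\vartheta).
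\end{equation}
For $p>0$ define the continuous function
$S_p(\vartheta)=\Ex|D\,\II^{-1}\Delta|^p$. In particular,
\[
S_2(\vartheta)=\tr\bigl(\II^{-1}\,\Ex D^\top D\bigr).
\]

\begin{theorem}
\label{TfA}
Under $\mathscr A$ we have
$\sqrt t\,[m_t^\star-m(\vartheta,t)]\Longrightarrow D\,\II^{-1}\Delta$. For every
$p>0$, uniformly on $\Theta$,
\[
t^{p/2}\,\Ex_\vartheta|m_t^\star-m(\vartheta,t)|^p\longrightarrow S_p(\vartheta).
\]
\end{theorem}

\begin{proof}
By \eqref{stat}, Taylor's formula for $m_t^\circ$ at $\bar\vartheta$, and
\eqref{burn},
\[
m(\vartheta,t)=m_t(\bar\vartheta)+\dot m_t(\bar\vartheta)(\vartheta-\bar\vartheta)
+O_*(\tau^{-1}),\qquad
\dot m_t(\bar\vartheta)=\dot m_t^\circ+O_*(\tau^{-1/2}).
\]
So Theorem \ref{Tone} gives
$\sqrt t\,[m_t^\star-m(\vartheta,t)]=\dot m_t^\circ\,\II^{-1}\Delta_t+o_*(1)=O_*(1)$.
By Lemma \ref{LcltA}, the law and all moments converge along every convergent
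sequence $\vartheta_t$. As $\Theta$ is compact, the moments converge uniformly.
\end{proof}

\subsection{Closed range}

The Fisher information is singular at $a=0$ and infinite at $|a|=1$, so we do
not use \eqref{onestep}. We use instead the local duality between ARMA$(1,1)$
and AR$(2)$ models (see \cite{McL84}), in the spirit of the regression method
of \cite{HR82}. Put $V_s=0$ for $s\le\tau$ and
\[
V_s=2BV_{s-1}-B^2V_{s-2}+X_s\quad(s>\tau),\qquad\varphi_s=(V_s,V_{s-1})^\top .
\]
The \emph{least squares filter} is
\begin{equation}
\label{LS}
\hat m_t=\varphi_t^\top\Bigl(\sum_{s=2\tau}^{t-1}\varphi_s\varphi_s^\top\Bigr)^{-1}
\sum_{s=2\tau}^{t-1}\varphi_sX_{s+1}.
\end{equation}
Let $\mathcal G$ be the space of continuous functions with compact support in
$\RR\times(0,\infty)$ that are odd in the first variable. For $g\in\mathcal G$
the \emph{corrected filter} is
\begin{gather*}
m_t^g=\hat m_t+\sgn(\bar a)\sqrt{\bar P/t}\;g(U_t,J_t),\\
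U_t=\frac{(1-|B|)V_t}{\sqrt{t\bar P}},\qquad
J_t=\frac{(1-|B|)^2}{t^2\bar P}\sum_{s=2\tau}^{t-1}V_s^2 .
\end{gather*}
Define
\begin{equation}
\label{Rg}
R_g(c)=\Ex_c\Bigl(\frac{U\,\Xi}J+g(U,J)\Bigr)^2\quad(0\le c<\infty),\qquad
R_g(\infty)=1 .
\end{equation}

\begin{theorem}
\label{TfB}
Let $\mathscr B$ hold and $g\in\mathcal G$. Then $R_g$ is finite and continuous
on $[0,\infty]$, and
\begin{equation}
\label{unif}
\sup_{\vartheta\in\Theta}\Bigl|\frac t{P(\vartheta)}\,
\Ex_\vartheta\bigl[m_t^g-m(\vartheta,t)\bigr]^2-1-R_g\bigl(t(1-|a|)\bigr)\Bigr|
\longrightarrow0 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the regressors.} The value \eqref{LS} does not change if
$\varphi_s$ is replaced by its invertible linear image
\[
\tilde\psi_s=P^{-1/2}\bigl(V_{s-1}/\sqrt\ell,\ V_s-aV_{s-1}\bigr)^\top .
\]
For $s>\tau$ we have $V_s=\sum_{j<s-\tau}(j+1)B^jX_{s-j}$ and
\begin{equation}
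\label{dV}
V_s-aV_{s-1}=\sum_{j<s-\tau}(j+1)B^j(X_{s-j}-aX_{s-j-1})
+a(s-\tau)B^{s-\tau-1}X_\tau .
\end{equation}
Insert \eqref{arma1} and \eqref{arma2}, and compare with
$(1-A\LL)^{-2}=\sum_j(j+1)A^j\LL^j$. We have $|B^j-A^j|\le C\rho^j|B-A|$, and
$B-A=o_*(1)$ by Lemma \ref{LmmeB}. For times after $\tau$ the remainder in
\eqref{arma2} is $o_*(\sqrt\ell)$, because
$\tau|a|^\tau\le\sum_{j<\tau}|a|^j\le\ell$. For $s\ge2\tau$ the truncation errors
and the last term of \eqref{dV} are $O_*(\rho^\tau)$. Therefore
$\tilde\psi_s=\psi_s+o_*(1)$ for $2\tau\le s\le t$. Both vectors are
$\FF_s$-measurable and $\tau/t\to0$, so
\begin{equation}
\label{GL}
\tilde G:=\frac1t\sum_{s=2\tau}^{t-1}\tilde\psi_s\tilde\psi_s^\top=G_t[\psi]+o_*(1),
\qquad
\tilde\Lambda:=\frac1{\sqrt t}\sum_{s=2\tau}^{t-1}\tilde\psi_s\zeta_{s+1}
=\Lambda_t[\psi]+o_*(1).
\end{equation}

\emph{Step 2: the Kalman filter is almost linear in the regressors.} We have
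$m(\vartheta,s)=Am(\vartheta,s-1)+(a-A)X_s+O_*(\rho^s)$. Iterate this from time
$\tau$, and use $X_s=(1-B\LL)^2V_s$ for $s>\tau$ together with
\[
(1-B\LL)^2=(1-A\LL)\bigl(1-(2B-A)\LL\bigr)+(B-A)^2\LL^2 .
\]
For $2\tau\le s\le t$ we obtain
\[
m(\vartheta,s)=(a-A)\bigl[V_s-(2B-A)V_{s-1}\bigr]
+(B-A)^2\,\frac{(a-A)\LL^2}{1-A\LL}\,V_s+O_*(\rho^\tau).
\]
If $|a|\le\frac12$, then $V_i=O_*(1)$ for all $i\le t$. As $|a-A|\le|a|$, the
second term is $O_*(\tau^{-3/4})$ by Lemma \ref{LmmeB}. If $|a|>\frac12$, then
$(B-A)^2=O_*(\tau^{-3/4})$, and we write
\[
\frac{(a-A)\LL^2}{1-A\LL}\,V_s=V_{s-1}-\frac{\LL}{1-A\LL}\,(V_s-aV_{s-1}).
\]
The first summand is a regressor. The second is $O_*(1)$ for $s\ge2\tau$, since
$V_i-aV_{i-1}=O_*(1+\sqrt\tau\rho^{i-\tau})$ for $i>\tau$ by \eqref{dV}. Now
$\tau^{-3/4}=o(t^{-1/2})$. So in both cases there is a random vector $\beta$,
the same for all $s\in[2\tau,t]$, such that
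\begin{equation}
\label{reg}
m(\vartheta,s)=\beta^\top\tilde\psi_s+o_*(t^{-1/2}),\qquad
X_{s+1}=\beta^\top\tilde\psi_s+\sqrt P\,\zeta_{s+1}+o_*(t^{-1/2}).
\end{equation}

\emph{Step 3: $\tilde G^{-1}=O_*(1)$.} We use blocks and a net, as is usual for
negative moments of information matrices (cf.\ \cite{CI11}). Fix an integer
$N$. For large $t$ the interval $(2\tau,t)$ contains $N$ disjoint blocks of
length $[t/(2N)]$. Consider one of them, starting at time $i+1$. As $B$ is
$\FF_\tau$-measurable, the sequence $\tilde\psi_s$ is Gaussian given $\FF_i$.
Introduce the seminorm
\[
\|\omega\|_i^2=\frac1t\sum_{s\in\text{block}}\Var(\omega_s|\FF_i).
\]
Let $\mathbf e=(\mathbf e_1,\mathbf e_2)$ be a unit vector. The following three
bounds hold for every value of $B$.
\begin{itemize}
\item The innovation $\zeta_s$ enters $\mathbf e^\top\tilde\psi_s$ with
coefficient $\mathbf e_2\sqrt{P_s/P}$, so
$\|\mathbf e^\top\tilde\psi\|_i\ge|\mathbf e_2|/C_N$.
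\item By \eqref{dV}, whose last term is $\FF_i$-measurable, the second
coordinate of $\tilde\psi$ has seminorm at most $C$.
\item On the second half of the block,
$\Var(X_{s-1}|\FF_i)\ge b^2\sum_{j=0}^{s-i-3}a^{2j}\ge\ell/C_N$. Also
$X_{s-1}=V_{s-1}-2BV_{s-2}+B^2V_{s-3}$, and lagging an adapted sequence does
not increase its seminorm. So the first coordinate of $\tilde\psi$ has seminorm
at least $1/C_N$.
\end{itemize}
Hence $\|\mathbf e^\top\tilde\psi\|_i\ge
\max\bigl(|\mathbf e_2|/C_N,\ |\mathbf e_1|/C_N-C|\mathbf e_2|\bigr)\ge1/C_N'$.

A Gaussian vector $\omega$ with covariance $\Sigma$ and any mean satisfies
\[
\Ex e^{-\lambda|\omega|^2}\le\det({\rm Id}+2\lambda\Sigma)^{-1/2}
\le(1+2\lambda\tr\Sigma)^{-1/2},\qquad\lambda>0 .
\]
Applying this to the $N$ blocks by successive conditioning, we get
$\Ex_\vartheta\exp(-\lambda\,\mathbf e^\top\tilde G\mathbf e)\le C_N\lambda^{-N/2}$,
and so $\Pb_\vartheta(\mathbf e^\top\tilde G\mathbf e\le3\epsilon)\le C_N\epsilon^{N/2}$.
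If $\lambda_{\min}(\tilde G)\le\epsilon<1$ and $\|\tilde G\|\le1/\epsilon$, then
$\mathbf e^\top\tilde G\mathbf e\le3\epsilon$ at some point of a fixed
$\epsilon^2$-net of the circle. Thus
\[
\Pb_\vartheta\bigl(\lambda_{\min}(\tilde G)\le\epsilon\bigr)
\le C_N\epsilon^{N/2-2}+\Pb_\vartheta\bigl(\|\tilde G\|>1/\epsilon\bigr).
\]
As $\tilde G=O_*(1)$ and $N$ is arbitrary, $\tilde G^{-1}=O_*(1)$.

\emph{Step 4: the limit.} By \eqref{reg} and Step 3,
\begin{equation}
\label{err}
\sqrt{t/P}\,\bigl[m_t^g-m(\vartheta,t)\bigr]
=\tilde\psi_t^\top\tilde G^{-1}\tilde\Lambda
+\sgn(\bar a)\sqrt{\bar P/P}\,g(U_t,J_t)+o_*(1)=O_*(1).
\end{equation}
Let $\vartheta=\vartheta_t\to\vartheta_0$ and $t(1-|a|)\to c\in[0,\infty]$. We
claim that the second moment of \eqref{err} tends to $1+R_g(c)$. By uniform
integrability it suffices to find the limit law.

Let $c=\infty$. Then $J_t=O_*(\ell/t)\to0$, so the correction vanishes with
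probability tending to one. Pass to a subsequence along which
$\Ex_\vartheta\psi_t\psi_t^\top\to\Sigma$. By \eqref{GL} and Lemma
\ref{LcltB}(i), $\tilde G\to\Sigma$, and $\Sigma$ is invertible by Step 3. So
\eqref{err} converges to $\xi^\top\eta$, whose second moment is $2$.

Let $c<\infty$ and $a_0=1$. Then $\bar\vartheta\to\vartheta_0$ by Lemma
\ref{LmmeB}, and $0<A(\vartheta_0)<1$. Since $(a-A)z_{s-1}=x_s-y_s$, we have
$\psi_s=T_t\chi_s$ with matrices $T_t$ tending to an invertible limit. By the
same identity and Step 1,
$(1-|B|)V_s/\sqrt{t\bar P}=x_s/\sqrt t+o_*(1)$ for $2\tau\le s\le t$. By
\eqref{GL} and Lemma \ref{LcltB}(ii), the variable \eqref{err} converges to
\[
U\,\Xi/J+g(U,J)+\xi\eta,
\]
whose second moment is $R_g(c)+1$. In particular $R_g(c)$ is finite.

The case $c<\infty$, $a_0=-1$ reduces to the previous one by the substitution
\begin{equation}
\label{flip}
X_s\mapsto(-1)^sX_s,\qquad Y_s\mapsto(-1)^{s+1}Y_s .
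\end{equation}
It changes the signs of $a,\bar a,B$ and multiplies $V_s$ by $(-1)^s$. As $g$ is
odd, it multiplies both $m_t^g$ and $m(\vartheta,t)$ by $(-1)^{t+1}$. This
proves the claim.

Let finite $c_i$ tend to $c\in[0,\infty]$. By the claim we can choose
$t_i\to\infty$ such that, for $t=t_i$, $a=1-c_i/t_i$ and fixed $b,\sigma$, the
second moment of \eqref{err} is within $1/i$ of $1+R_g(c_i)$. The claim applied
to this sequence gives $R_g(c_i)\to R_g(c)$. So $R_g$ is continuous. Now
\eqref{unif} follows from the claim and the compactness of
$\Theta\times[0,\infty]$.
\end{proof}

\begin{remark}
The filters $m_t^\star$ and $m_t^g$ are recurrent. The statistics $S_\tau$ are
running sums, and $\bar\vartheta$ is recomputed only at the times $j!$. All other
quantities are functions of linear recursions of fixed dimension and of
running sums. The recursions started at time $j!$ are dropped at time $(j+2)!$,
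so two copies of them are stored at any moment.
\end{remark}

\section{MLE and BE in the limit model}

The likelihood of \eqref{OU} with respect to the Wiener measure, and its
maximizer on $\RR$, are
\[
L_c=\exp\Bigl(\frac c2(1-U^2)-\frac{c^2}2J\Bigr),\qquad
\hat c=\frac{1-U^2}{2J}=c-\frac\Xi J .
\]
Thus $R_g(c)$ is the risk of the estimator $\hat cU-g(U,J)$ of $cU$. For a prior
$\pi$ on $[0,\infty)$ the Bayesian estimator (BE) is $\tilde c_\pi U$, where
$\tilde c_\pi=\int cL_c\,\pi({\rm d}c)\big/\int L_c\,\pi({\rm d}c)$. Denote its
Bayes risk by $R^*(\pi)$. For every estimator $\delta$,
\begin{equation}
\label{pyth}
\int\Ex_c(\delta-cU)^2\,\pi({\rm d}c)
=R^*(\pi)+\int\Ex_c(\delta-\tilde c_\pi U)^2\,\pi({\rm d}c).
\end{equation}

\begin{proposition}
\label{Pgame}
The constant \eqref{kappa} has the following properties.

{\rm(i)} $1<\kappa<\infty$.

{\rm(ii)} $\kappa=\inf_{g\in\mathcal G}\max_cR_g(c)$, and $\kappa=R^*(\pi^*)$ for
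some prior $\pi^*$ on $[0,\infty)$.

{\rm(iii)} The maximal risks of $\hat cU$ and of $\max(\hat c,0)U$ both exceed
$\kappa$.
\end{proposition}

\begin{proof}
By Theorem \ref{TfB} the function $R_0$ is bounded, so $\kappa<\infty$. By
\eqref{pyth}, $(\hat c-\tilde c_\pi)U$ is then square integrable under the
marginal law of $(U,J)$. This function is odd in $U$ and the law is symmetric
in $U$, so the function is an $L^2$ limit of elements of $\mathcal G$. Using
\eqref{pyth} again, we get
\begin{equation}
\label{dense}
R^*(\pi)=\inf_{g\in\mathcal G}\int R_g\,{\rm d}\pi .
\end{equation}

(i) We find a prior with $R^*(\pi)>1$ by an argument of van Trees type (cf.\
\cite{GL95}). Let $\pi({\rm d}c)=\omega(c)^2{\rm d}c$, where $\omega$ is smooth
with compact support in $(0,\infty)$. Put $H_j(c)=\Ex_c(U^2/J^j)$, $j=1,2$. We
have $\partial_cL_c=J(\hat c-c)L_c$ and
$\partial_c^2L_c=[J^2(\hat c-c)^2-J]L_c$. Integrating by parts in $c$ and then
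completing the square in $g$, we obtain
\begin{align}
\int R_g\,\omega^2{\rm d}c
&=\Ex_0\int\Bigl[\frac{U^2}J\omega^2+\frac{U^2}{J^2}(\omega^2)''
+\frac{4gU}J\omega\omega'+g^2\omega^2\Bigr]L_c\,{\rm d}c\nonumber\\
\label{vT}
&\ge\int\Bigl[H_1\omega^2+H_2\bigl((\omega^2)''-4\omega'^2\bigr)\Bigr]{\rm d}c .
\end{align}
To evaluate $H_j$, let $x\ge0$ and $\lambda=cx+x^2/2$. Then
$L_ce^{-\lambda J}=L_{c+x}\,e^{x(U^2-1)/2}$. Under $\Pb_{c+x}$ the variable $U$ is
centered Gaussian with variance $q=(1-e^{-2(c+x)})/(2(c+x))$, and $xq\le\frac12$.
Hence, uniformly in $x$ as $c\to\infty$,
\[
\Ex_c\bigl(U^2e^{-\lambda J}\bigr)=e^{-x/2}\frac q{(1-xq)^{3/2}}
=\frac{e^{-x/2}}{2c}\,\phi\Bigl(\frac xc\Bigr)\bigl(1+O(e^{-2c})\bigr),
\]
where $\phi(y)=(1+y)^{1/2}(1+y/2)^{-3/2}=1-y/4+O(y^2)$ on $[0,\infty)$.
Integrate with respect to ${\rm d}\lambda=(c+x){\rm d}x$ and to
$\lambda\,{\rm d}\lambda$. This shows that $H_1,H_2$ are locally bounded, which
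justifies the use of Fubini's theorem in \eqref{vT}, and that
\[
H_1(c)=\frac12\int_0^\infty\Bigl(1+\frac{3x}{4c}\Bigr)e^{-x/2}{\rm d}x+O(c^{-2})
=1+\frac3{2c}+O(c^{-2}),\qquad H_2(c)=2c+O(1).
\]
Take $\omega(c)=N^{-1/2}\omega_0(c/N)$ with $\int\omega_0^2=1$, and put
$\Omega(z)=\omega_0(e^z)$. Since $\int y\,(\omega_0^2)''{\rm d}y=0$, relations
\eqref{dense} and \eqref{vT} give
\[
\liminf_{N\to\infty}N\bigl[R^*(\pi)-1\bigr]
\ge\int_0^\infty\Bigl(\frac{3\omega_0^2}{2y}-8y\,\omega_0'^2\Bigr){\rm d}y
=\int_\RR\Bigl(\frac32\Omega^2-8\Omega'^2\Bigr){\rm d}z .
\]
The last integral is positive when $\Omega$ is proportional to a sufficiently
wide dilation of a fixed bump function. For this choice and large $N$ we get
$\kappa\ge R^*(\pi)>1$.

(ii) We use the standard separation proof of the minimax theorem. Let
$\kappa'=\inf_g\max R_g$, so that $\kappa'\ge\kappa$. As $R_g(c)$ is convex in
$g$, the set of $F\in C[0,\infty]$ that majorize some $R_g$ is convex. It does
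not meet the open convex set $\{\max F<\kappa'\}$. By the Hahn--Banach and Riesz
theorems there is a probability measure $\pi^*$ on $[0,\infty]$ with
$\int R_g\,{\rm d}\pi^*\ge\kappa'$ for all $g$. Let $\alpha$ be its mass at
infinity, and write the rest as $(1-\alpha)\pi$ with a prior $\pi$ on
$[0,\infty)$. By \eqref{dense},
\[
\kappa\le\kappa'\le\alpha+(1-\alpha)R^*(\pi)\le\alpha+(1-\alpha)\kappa .
\]
Since $\kappa>1$, this forces $\alpha=0$ and $\kappa'=R^*(\pi^*)=\kappa$.

(iii) By \eqref{pyth} and (ii), an estimator with maximal risk $\kappa$ equals
$\tilde c_{\pi^*}U$ almost surely. The prior $\pi^*$ is not concentrated at $0$,
because its Bayes risk is positive. So $\tilde c_{\pi^*}>0$. But $\hat c<0$ on
the event $|U|>1$, which has positive probability.
\end{proof}

\section{Asymptotic efficiency}

For an adaptive filter $\bar m$ put
\[
\mathcal R_p(\bar m,\vartheta_0)=\lim_{\nu\to0}\liminf_{t\to\infty}
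\sup_{\vartheta\in\Theta,\ |\vartheta-\vartheta_0|\le\nu}
t^{p/2}\,\Ex_\vartheta|\bar m_t-m(\vartheta,t)|^p .
\]
We say that a filter \emph{attains} a lower bound for $\mathcal R_p$ if equality
holds even with $\limsup$ in place of $\liminf$. Every neighborhood of
$\vartheta_0$ contains neighborhoods of all nearby points. So a continuous lower
bound valid on a subset of $\Theta$ extends to the closure of that subset.

\begin{lemma}
\label{Llow}
In either case of Proposition \ref{PLR}, for every adaptive filter $\bar m$,
every $p>0$ and every probability measure $\pi$ on the set of local parameters,
\[
\mathcal R_p(\bar m,\vartheta_0)\ge
\Ex\inf_{y\in\RR^n}\int|y-\mu(u)|^pZ(u)\,\pi({\rm d}u).
\]
\end{lemma}

\begin{proof}
First let $\pi$ have finite support. For large $t$ the supremum in
$\mathcal R_p$ is at least the $\pi$-average of the normalized risks at the
points $\vartheta_t(u)$. This average is at least
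\[
\Ex_{\vartheta_0}\inf_y\int|y-\mu_t(u)|^pZ_t(u)\,\pi({\rm d}u).
\]
The infimum is a nonnegative continuous function of the finitely many values
$Z_t(u)>0$ and $\mu_t(u)$. So Proposition \ref{PLR} and the portmanteau theorem
give the claim.

In general take finitely supported $\pi_j\Longrightarrow\pi$. Fix a realization
of $(Z,\mu)$ and let $y_j$ minimize the integral for $\pi_j$. Every subsequence
of $y_j$ has a limit point in $\RR^n\cup\{\infty\}$. The integrand, set equal to
$+\infty$ at $y=\infty$, is nonnegative and jointly lower semicontinuous in
$(y,u)$. Hence the lower limit of the infima for $\pi_j$ is at least the infimum
for $\pi$. Fatou's lemma completes the proof.
\end{proof}

\begin{theorem}
\label{TA}
Let $\mathscr A$ hold. For every adaptive filter $\bar m$, every
$\vartheta_0\in\Theta$ and every $p>0$,
\[
\mathcal R_p(\bar m,\vartheta_0)\ge S_p(\vartheta_0)=\Ex|D\,\II^{-1}\Delta|^p .
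\]
The filter \eqref{filtA} attains this bound for all $\vartheta_0$ and all $p$.
\end{theorem}

\begin{proof}
It suffices to prove the bound at interior points. Apply Lemma \ref{Llow} with
$\pi=\mathcal N(0,N\,{\rm Id})$. After normalization, $Z(u)\pi({\rm d}u)$ is a
Gaussian law with covariance $\II_N^{-1}$, where $\II_N=\II+N^{-1}{\rm Id}$. By
Anderson's lemma \cite[Section 2.10]{IH81}, the infimum is reached at the mean
of $Du$ under this law. It equals
\[
\int Z\,{\rm d}\pi\cdot\Ex\bigl(|D\,\II_N^{-1/2}\xi|^p\,\big|\,D\bigr),
\]
where $\xi$ is an independent standard Gaussian vector. The first factor has
mean $1$ and is independent of $D$. So the bound of Lemma \ref{Llow} is
$\Ex|D\,\II_N^{-1/2}\xi|^p$, which tends to $S_p(\vartheta_0)$ as $N\to\infty$.
Attainment follows from Theorem \ref{TfA}.
\end{proof}

\begin{remark}
For the scalar system with $\vartheta=b$ we have
$\dot m_s^\circ=A\dot m^\circ_{s-1}+A\dot P(fP)^{-1}\varepsilon_s$, and
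\eqref{FI} gives $\II=\dot P^2(1+A^2)/[2P^2(1-A^2)]$. So $S_2$ is the constant in
\eqref{Kbound}. The limit of the error is $S_2^{1/2}\xi\eta$ with independent
$\xi,\eta\sim\mathcal N(0,1)$, and $S_4=9S_2^2$. Remark 10 of \cite{Kut23}
suggests the limit $\mathcal N(0,S_2)$, whose fourth moment is $3S_2^2$. For
$a\ne0$, Theorem \ref{TA} shows that no filter has this Gaussian limit with
locally uniform convergence of fourth moments.
\end{remark}

It remains to choose the correction under $\mathscr B$. By Proposition
\ref{Pgame}(ii) there are $g_j\in\mathcal G$, not depending on the system, with
$\max R_{g_j}\le\kappa+1/j$. By Theorem \ref{TfB} there are increasing integers
$t_j$ such that the supremum in \eqref{unif} for $g_j$ is at most $1/j$ for
$t\ge t_j$, and $|R_{g_j}(c)-1|\le1/j$ for $c\ge\sqrt{t_j}$. Put
$m_t^{\star\star}=\hat m_t$ for $t<t_1$ and
\[
m_t^{\star\star}=m_t^{g_j},\qquad t_j\le t<t_{j+1}.
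\]

\begin{theorem}
\label{TB}
Let $\mathscr B$ hold, and let $\kappa>1$ be the constant \eqref{kappa}.

{\rm(i)} For every adaptive filter $\bar m$ and every $\vartheta_0\in\Theta$,
\[
\mathcal R_2(\bar m,\vartheta_0)\ge
\begin{cases}
2\,P(\vartheta_0),&|a_0|<1,\\
(1+\kappa)\,P(\vartheta_0),&|a_0|=1.
\end{cases}
\]

{\rm(ii)} The filter $m^{\star\star}$ attains this bound at every
$\vartheta_0\in\Theta$. It also attains the global minimax limit
\begin{equation}
\label{glob}
\lim_{t\to\infty}\,\inf_{\bar m_t}\,\sup_{\vartheta\in\Theta}\,
\frac t{P(\vartheta)}\,\Ex_\vartheta\bigl[\bar m_t-m(\vartheta,t)\bigr]^2=1+\kappa .
\end{equation}

{\rm(iii)} The least squares filter \eqref{LS} attains the bound if and only if
$|a_0|<1$.
\end{theorem}

\begin{proof}
(i) Let $\vartheta_0$ be an interior point with $a_0\ne0$. On a small box around
it, $\vartheta$ is a smooth function of
\[
\Gamma_0=\sigma^2+\frac{b^2}{1-a^2},\qquad\Gamma_1=\frac{ab^2}{1-a^2},\qquad
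\Gamma_2=\frac{a^2b^2}{1-a^2},
\]
so $\mathscr A$ holds on this box. The constant $S_2$ is invariant under
reparametrization, and we compute it in the coordinates $(a,A,P)$ of
\eqref{chart}. The function $m_s^\circ(\theta)$ depends on $(a,A)$ only. By
\eqref{FI}, $\II$ is block diagonal, and its $(a,A)$ block equals that of
$P^{-1}\Ex D^\top D$. Hence $S_2=2P$. Theorem \ref{TA} gives the bound $2P$ at
these points, and therefore on their closure $\Theta$.

Now let $a_0=1$ and let $(b_0^2,\sigma_0^2)$ be interior. Apply Lemma \ref{Llow}
with $p=2$ and $\pi=\pi^*\otimes\mathcal N(0,N)$. Here
$Z(u)=L_c\exp(-h\eta-h^2/2)$, so $c$ and $h$ are independent under the
normalized measure $Z\,{\rm d}\pi$. The infimum equals
\[
P(\vartheta_0)\int Z\,{\rm d}\pi\cdot
\Bigl(U^2\,\frac{\int(c-\tilde c_{\pi^*})^2L_c\,\pi^*({\rm d}c)}
{\int L_c\,\pi^*({\rm d}c)}+\xi^2\frac N{N+1}\Bigr).
\]
As $W,\xi,\eta$ are independent, its expectation is
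$P(\vartheta_0)[R^*(\pi^*)+N/(N+1)]$. This tends to $(1+\kappa)P(\vartheta_0)$ as
$N\to\infty$. The remaining points with $|a_0|=1$ are reached by \eqref{flip}
and by taking the closure.

(ii) Let $t_j\le t<t_{j+1}$. By construction, the normalized risk
$tP^{-1}\Ex_\vartheta[m_t^{\star\star}-m(\vartheta,t)]^2$ is at most
$1+\kappa+2/j$ on $\Theta$, and at most $2+2/j$ where $1-|a|\ge t^{-1/2}$.
Together with (i) and the continuity of $P$, this proves both assertions.

(iii) By \eqref{unif} with $g=0$, the local risk of $\hat m$ is $2P(\vartheta_0)$
if $|a_0|<1$, and $(1+\max R_0)P(\vartheta_0)$ if $|a_0|=1$. By Proposition
\ref{Pgame}(iii), $\max R_0>\kappa$.
\end{proof}

\begin{remark}
By Fatou's lemma the risk of any filter is lower semicontinuous in $\vartheta$.
So \eqref{glob} remains true when the supremum is taken over $|a|<1$ only. Even
within the stable range $a^2<1$ of \cite{Kut23}, the constant $2$ is attained
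uniformly on compact subsets but cannot be attained uniformly on the whole
range.
\end{remark}

\begin{remark}
It is known that $R_0(0)=2$ \cite{Ing01}. Thus at $|a|=1$ the normalized risk of
the uncorrected filter \eqref{LS} tends to $3$.
\end{remark}

\end{document}
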